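# How much nonlinearity does a causal mask give linear attention? Exact in-context error for single-index teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work argues that linear attention treats a nonlinear single-index teacher as a linear teacher with extra noise. We show that, beyond one layer, this depends on the attention mask. We study linear-attention networks of any depth and width, with no activation before the final readout, whose context is cut into $B$ causally ordered blocks of $n$ tokens. Inputs are Gaussian in $\mathbb R^d$, the task vector is uniform on the sphere, the link has polynomial growth, and labels carry Gaussian noise.

For fixed $n$ and $B/d\to\beta$, we prove a scalar variational formula for the smallest achievable error, valid for all but countably many $\beta$. With the ordinary causal mask, $n=1$, this is the Bayes error. For every $n$ it is strictly below the nonlinearity–noise prediction, provided the link is not affine and has a linear mode. That prediction is recovered as $n\to\infty$.

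For even links, with $n$ growing at any rate, we find a sharp transition at an explicit value $\beta_c\in(0,\infty]$. Below it, no network asymptotically beats a constant predictor, however long the context. Above it, the optimal error is determined by an algebraic equation. The optimum is attained by two layers of polynomial width with an unrestricted readout.

## 1 Introduction

Linear attention provides solvable models of in-context learning (ICL), with sharp learning curves for linear regression (Lu et al., 2025). Letey et al. (2026) extend this theory to single-index teachers. Their moment calculation for a reduced one-layer model gives a nonlinearity–noise equivalence: the linear Hermite mode of the link is learned, and all other modes act as label noise. They attribute this to the absence of an activation function, and ask which parts of a nonlinear task must be left to the rest of the architecture.

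Related results support this picture. The same equivalence holds for the LASSO (Thrampoulidis et al., 2015). Unmasked linear attention maintains an implicit linear model at every depth (Vladymyrov et al., 2024), and its output is affine in the query (Sun et al., 2025). Existing remedies add a nonlinearity, such as feed-forward layers (Sun et al., 2025), softmax (Nishikawa et al., 2025), or a feature map or readout (Gu et al., 2026). The readout learner of Gu et al. still needs a linear mode in order to find the task vector.

Recurrent linear attention, however, is causal (Katharopoulos et al., 2020). The mask does not affect the query in a one-layer model, and for linear regression it has been viewed as a handicap (Ding et al., 2024). We show that from two layers on it gives access to nonlinear statistics of the context, and we compute exactly how much they help. To do so, we interpolate between no mask and the causal mask by cutting the context into blocks.

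The main result is a formula for the optimal error over all depths, widths and weights. For blocks of one token it reduces to the Bayes error of Barbier et al. (2019). For long blocks and links without a linear mode, the relevant sample size is the *number of blocks*, and recovery of the task depends only on moments of order at most four. This regime lies outside the scalar-output theory, since each observation is a Gram matrix whose rank may grow with $d$.

The proof follows the Hamilton–Jacobi approach to inference (Mourrat, 2021; Chen et al., 2022), adding one observation at a time as in Reeves and Pfister (2019). Its main new ingredient is a one-block estimate that is uniform in the block length.

## 2 Setup

**Single-index tasks.** A prompt consists of $\ell$ examples and a query $x_{\rm test}$, with
$$y_i=f(w\cdot x_i)+\varepsilon_i,\qquad y_{\rm test}=f(w\cdot x_{\rm test})+\varepsilon_{\rm test}.$$
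The task $w$ is uniform on the unit sphere of $\mathbb R^d$. The inputs are $\mathcal N(0,I_d)$, the noise is $\mathcal N(0,\rho)$ with $\rho>0$, and all of these are independent. We write $(u,y)$ for a generic pair $(w\cdot x_i,y_i)$.

**Nonlinearity.** The link $f$ is fixed, measurable and of at most polynomial growth. Its orthonormal Hermite expansion is $f=\sum_m a_mh_m$. The embedding below can subtract a constant, so we take $a_0=0$. Set
$$\rho_f=\mathbb E y^2,\qquad \rho_{\rm nonlinear}=\rho_f-a_1^2 .$$

**Block-causal linear attention.** Cut the context into $B$ consecutive blocks of length $n$, so that $\ell=Bn$. A context token sees its own block and all earlier blocks. The query sees exactly the context tokens. Thus $B=1$ is unmasked attention and $n=1$ is causal attention.

Let $z_i=(x_i,y_i,1)$ and $z_{\rm test}=(x_{\rm test},0,1)$. A common linear map sends these to token states $t_i$, whose dimension is the width. Each layer applies
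$$t_i\leftarrow t_i+\sum_{h}\ \sum_{j\text{ seen by }i}(t_j^\top K_ht_i)\,V_ht_j, \tag{1}$$
with its own matrices $K_h,V_h$. There are no feed-forward layers, gates, normalisation layers or positional encodings.

The prediction $\hat y$ is a measurable function of the final query state, called the readout. A *scalar readout* depends on just one linear functional of that state. We study
$$\mathcal E^*=\inf\ \mathbb E\,(y_{\rm test}-\hat y)^2,$$
where the infimum is over depth, width, heads, weights and readout. It bounds the error of every pretrained network of this form from below.

## 3 Theoretical results and analysis

Let $O$ be Haar distributed on the $n\times n$ orthogonal matrices that fix the all-ones vector. For independent $\xi,\xi'\sim\mathcal N(0,I_n)$ and $\varepsilon\sim\mathcal N(0,\rho I_n)$, define
$$U=\sqrt q\,\xi+\sqrt{1-q}\,\xi',\qquad Y=O f(O^\top U)+\varepsilon,\qquad \Psi_n(q)=I(\xi;Y). \tag{2}$$
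Here $f$ acts entrywise and $I$ is mutual information.

When $a_1=0$, this function has an explicit limit. Let $p_1,p_2$ be the orthonormal polynomials of degrees one and two for the law of $y$. Put
$$\phi(u,y)=\big(p_1(y),\,p_2(y),\,u,\,u\,p_1(y),\,h_2(u)\big),\qquad \Sigma=\mathbb E\,\phi\phi^\top .$$
With $D_t=\operatorname{diag}(1,1,t,t,t^2)$ and $\Sigma(t)=I+D_t(\Sigma-I)D_t$, define
$$\Psi_\infty(q)=\tfrac12\big[\operatorname{tr}\Sigma(\sqrt q)-5-\log\det\Sigma(\sqrt q)\big]. \tag{3}$$

> **Result 1: Asymptotic formula for the optimal ICL error.** Let $d\to\infty$ with $B/d\to\beta\in[0,\infty)$, in one of two regimes.
>
> - **Fixed blocks:** $n$ is fixed. Set $\Psi=\Psi_n$.
> - **Long blocks:** $n\to\infty$ at any rate and $a_1=0$. In addition, either $f$ is even or one of $a_3$, $\mathbb E[uy^2]$, $\mathbb E[uy^3]$ is nonzero. Set $\Psi=\Psi_\infty$.
>
> Suppose that
> $$\Phi(q)=\beta\Psi(q)+\tfrac12\big(q+\log(1-q)\big)$$
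> has a unique maximiser $q_*$ on $[0,1)$, as it does for all but countably many $\beta$. Then
> $$\mathcal E^*\longrightarrow e(q_*):=\rho+\sum_{m\ge1}a_m^2\,(1-q_*^m). \tag{4}$$
> For large $d$, two layers of width $O(d^6)$ attain $\mathcal E^*$. If depth and width are free, restricting to scalar readouts leaves the limit unchanged.

The proof is completed in Appendix D. The number $q_*$ is the limiting squared cosine between $w$ and the optimal estimate of it. The last statement shows that the attention layers can carry out all the inference, leaving only a scalar link function to the readout. The extra condition in the long-block regime ensures that the sign of $w$ is either irrelevant or identifiable.

**Comparison with the nonlinearity–noise equivalence.** Suppose $\ell/d\to\alpha\in(0,\infty)$. For a linear teacher with slope $a_1$ and noise $\rho_{\rm nonlinear}$, the optimal squared cosine $q_{\rm lin}$ solves
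$$\frac{q}{1-q}=\frac{\alpha a_1^2}{\rho_{\rm nonlinear}+a_1^2(1-q)}. \tag{5}$$
If the nonlinear modes in the context acted only as noise, the best readout would give error $e(q_{\rm lin})$.

> **Result 2: From Bayes optimality to effective noise.** Fix $n$ and let $q_n$ be any maximiser of $\Phi$ with $\Psi=\Psi_n$ and $\beta=\alpha/n$.
>
> 1. For $n=1$ and large $d$, $\mathcal E^*$ equals the Bayes error given the entire prompt.
> 2. If $a_1\neq0$ and $f$ is not affine, then $q_n>q_{\rm lin}$ for every $n$.
> 3. For every link, $q_n\to q_{\rm lin}$ as $n\to\infty$.

The equivalence is therefore the long-block endpoint of a family of learning curves. This is consistent with the one-layer calculation of Letey et al. (2026). It shows, however, that the lack of an activation function does not by itself force nonlinear signal to act as noise.

**Phase transition in the number of blocks.** For even links the variational problem can be solved explicitly. Let $\theta_1,\theta_2$ be the eigenvalues of $\mathbb E[(u^2-1)vv^\top]$, where $v=(1,p_1(y))$, and let
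$$c^2=\mathbb E[h_2(u)p_1(y)]^2+\mathbb E[h_2(u)p_2(y)]^2 .$$

> **Result 3: Sharp threshold for even links.** Let $f$ be even, let $d,n\to\infty$ at any relative rate, and let $B/d\to\beta<\infty$. Define
> $$\beta_c=\frac1{2c^2+\theta_1^2+\theta_2^2}\in(0,\infty].$$
> If $\beta\le\beta_c$, then $\mathcal E^*\to\rho_f$, the error of predicting zero. If $\beta>\beta_c$, then $\mathcal E^*\to e(q_*)<\rho_f$, where $q_*$ is the unique root in $(0,1)$ of
> $$\beta(1-q)\left[\frac{2c^2}{1-c^2q^2}+\sum_{j=1}^2\frac{\theta_j^2}{1+\theta_jq}\right]=1. \tag{6}$$

The context length does not appear. With fewer than $\beta_cd$ blocks, even an exponentially long context gives no asymptotic gain. For phase retrieval, $f=h_2$, letting $\rho\downarrow0$ gives $c^2\to1$ and $\theta_1^2+\theta_2^2\to20$, so $\beta_c\to1/22$. For comparison, noiseless weak recovery from individual examples has threshold $d/2$ (Mondelli and Montanari, 2019). In this sense an arbitrarily long block is worth eleven examples.

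**The mechanism in a small network.** Let $s_b=\sum_{i\in b}y_i^2$ and $g_b=\sum_{i\in b}y_ix_i$, and write $s_{\le b}$, $g_{\le b}$ for their prefix sums. Summation by parts gives
$$\sum_bs_bg_b=\sum_bs_{\le b}\,g_b+\sum_bs_b\,g_{\le b}-s_{\le B}\,g_{\le B}. \tag{7}$$
Two masked layers can form the right-hand side. For $n=1$ the left-hand side is $\sum_iy_i^3x_i$, so the network has cubed its labels. Label transformations are known to reveal directions that the linear mode misses (Damian et al., 2024). Identity (7) is the basic product rule for iterated sums (Diehl et al., 2020).

> **Result 4: A narrow two-layer network.** Suppose $a_1=0$ and $\mathbb E[uy^3]\ne0$, as holds for $f=h_3$. For all $d,B,n$, there is a network with two layers, two heads per layer and width $2d+4$ that computes $\hat w\cdot x_{\rm test}$, where
> $$\mathbb E\|\hat w-w\|^2\le Cd/B$$
> and $C$ depends only on $f$ and $\rho$.

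By Result 1 with $\beta=0$, the order $d$ of the number of blocks cannot be reduced at any depth or width.

## 4 Conclusion

We have determined the optimal error of block-causal linear attention on noisy Gaussian single-index tasks, in the two regimes of Result 1. The ordinary causal mask closes the gap to the Bayes error. Coarser masks give back the nonlinearity–noise equivalence only in the limit, and for even links they produce a sharp transition in the number of blocks.

These results concern optimal weights. We do not show that pretraining finds them, and only the network of Result 4 is shown to be computationally efficient. Whether networks of width $O(d)$ with efficient readouts reach $\beta_c$ remains open.

## References

- V. Bally and L. Caramellino. Asymptotic development for the CLT in total variation distance. *Bernoulli*, 2016.
- J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019.
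- H.-B. Chen, J.-C. Mourrat and J. Xia. Statistical inference of finite-rank tensors. *Annales Henri Lebesgue*, 2022.
- A. Damian, L. Pillaud-Vivien, J. D. Lee and J. Bruna. Computational-statistical gaps in Gaussian single-index models. *COLT*, 2024.
- J. Diehl, K. Ebrahimi-Fard and N. Tapia. Time-warping invariants of multidimensional time series. *Acta Applicandae Mathematicae*, 2020.
- N. Ding, T. Levinboim, J. Wu, S. Goodman and R. Soricut. CausalLM is not optimal for in-context learning. *ICLR*, 2024.
- A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.
- L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 1975.
- H. Gu, Y. Xu and L. Zdeborová. In-context learning of single-index targets: comparing kernel and feature learners. arXiv:2610.01712, 2026.
- A. Katharopoulos, A. Vyas, N. Pappas and F. Fleuret. Transformers are RNNs: fast autoregressive transformers with linear attention. *ICML*, 2020.
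- J. B. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra and its Applications*, 1977.
- M. Letey, A. Rysmakhanov, Y. M. Lu, C. Pehlevan and J. A. Zavatone-Veth. What can linear attention learn from nonlinear teachers in-context? arXiv:2610.10761, 2026.
- Y. M. Lu, M. Letey, J. A. Zavatone-Veth, A. Maiti and C. Pehlevan. Asymptotic theory of in-context learning by linear attention. *PNAS*, 2025.
- M. Mondelli and A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. *Foundations of Computational Mathematics*, 2019.
- J.-C. Mourrat. Hamilton–Jacobi equations for mean-field disordered systems. *Annales Henri Lebesgue*, 2021.
- N. Nishikawa, Y. Song, K. Oko, D. Wu and T. Suzuki. Nonlinear transformers can perform inference-time feature learning. *ICML*, 2025.
- G. Reeves and H. D. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inf. Theory*, 2019.
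- H. Sun, A. Jadbabaie and N. Azizan. On the role of transformer feed-forward layers in nonlinear in-context learning. arXiv:2501.18187, 2025.
- C. Thrampoulidis, E. Abbasi and B. Hassibi. LASSO with non-linear measurements is equivalent to one with linear measurements. *NeurIPS*, 2015.
- M. Vladymyrov, J. von Oswald, M. Sandler and R. Ge. Linear transformers are versatile in-context learners. *NeurIPS*, 2024.

## Appendix A. Statistics computed by the network

Define the block Gram matrices and their prefix sums by
$$G_b=\sum_{i\in b}z_iz_i^\top,\qquad P_b=G_1+\dots+G_b .$$

> **Lemma 1: What reaches the query.**
>
> 1. The final query state is a function of $G_1,\dots,G_B$ and $x_{\rm test}$.
> 2. If $B\le\binom{d+3}2$, there is a two-layer network of width $O(d^6)$ whose query state almost surely determines $x_{\rm test}$ and the multiset $\{G_b\}$.
> 3. If the entries of $\hat w$ are polynomials in the power sums $\sum_bG_b^{\otimes k}$, then some network has $\hat w\cdot x_{\rm test}$ as a linear functional of its query state.

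*Proof.* (1) We claim that $t_i=M_bz_i$ for $i$ in block $b$, where $M_b$ depends only on $G_1,\dots,G_b$, and that the query state is $M_Bz_{\rm test}$. This holds initially, and (1) replaces $M_b$ by
$$M_b+\sum_hV_h\sum_{b'\le b}M_{b'}G_{b'}M_{b'}^\top K_hM_b .$$

(2) Use one head for each output coordinate. The first layer writes $z_i\otimes P_b$ into fresh coordinates. The second takes its values and keys from these coordinates, and its query from the constant coordinate. At the query it writes
$$\sum_bG_b\otimes P_b\otimes P_b .$$
The matrices $zz^\top$ with last coordinate of $z$ equal to one span all symmetric matrices. Linear dependence of the $G_b$ is therefore a nontrivial polynomial condition on the data, and has probability zero. When the $G_b$ are independent, so are the $P_b$.

A sum of $B$ rank-one tensors with linearly independent factors in each of its three modes determines its summands up to order (Kruskal, 1977). Hence the lines $\mathbb RG_b$ are determined. The query also holds $P_B=\sum_bG_b$, which fixes the scalings.

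(3) Call a sequence $F=(F_b)$ *available* if further layers can multiply any linear functional of the state by $F_b$ in block $b$, and by $F_B$ at the query, while retaining the old state. Available sequences form an algebra containing the constants.

Write $(I_AF)_b=\sum_{b'\le b}A_{b'}F_{b'}$. If $A_b$ is the $(k,l)$ entry of $G_b$, then $I_A$ preserves availability: use a head with value $z_{j,k}F$ and key $z_{j,l}$. Moreover,
$$I_{AA'}F=I_A(F\,I_{A'}1)+I_{A'}(I_AF)-(I_AF)(I_{A'}1).$$
So $I_A$ preserves availability for every monomial $A$ in the entries of $G_b$. All polynomials in the power sums are therefore available at the query. Multiply them by the coordinates of $x_{\rm test}$ and add. ∎

Let $\omega=v\cdot v'$, where $v,v'$ are independent draws from the posterior of $w$ given $G_1,\dots,G_B$. This posterior does not depend on the order of the blocks. By parts 1 and 2, for large $d$ the quantity $\mathcal E^*$ is the Bayes error given the Gram matrices, and two layers attain it. Hermite orthogonality gives
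$$\mathcal E^*=\rho+\sum_{m\ge1}a_m^2\,(1-\mathbb E\,\omega^m). \tag{8}$$

**Proof of Result 4.** Give each token coordinates $(x,y,\mathsf a,\mathsf v,\mathsf c,\mathsf o)$, where $\mathsf v\in\mathbb R^d$ and the last four entries start at zero. In the first layer, a head with score $y_jy_i$ writes $\mathsf a_i=y_is_{\le b}$ and $\mathsf v_i=y_ig_{\le b}$. A head with score $x_j\cdot x_i$ writes $\mathsf c_i=x_i\cdot g_{\le b}$.

Both heads of the second layer write to $\mathsf o$. One has score $x_j\cdot x_i$ and value $\mathsf a_j-n\rho_fy_j$. The other has score $\mathsf v_j\cdot x_i-y_j\mathsf c_i$ and value $y_j$. By (7), after rescaling, the query holds $\hat w\cdot x_{\rm test}$ with
$$\hat w=\frac1{\ell\,\mathbb E[uy^3]}\sum_b(s_b-n\rho_f)\,g_b .$$
Given $w$, both $y_i^2-\rho_f$ and $y_ix_i$ are centred. Each summand therefore has mean $n\,\mathbb E[uy^3]\,w$. Also $\mathbb E(s_b-n\rho_f)^4\le Cn^2$ and $\mathbb E\|g_b\|^4\le Cn^2d^2$, so each summand has second moment at most $Cn^2d$. Conditional independence of the blocks gives the bound. ∎

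## Appendix B. Gaussian equivalent for one block

Rotate the inputs and labels of a block by an independent copy of $O$, and call the result $(X,Y)\in\mathbb R^{n\times d}\times\mathbb R^n$. The Gram matrix is a maximal invariant of this group action, so $(X,Y)$ and $G_b$ give the same posterior for $w$.

The matrix $X$ is standard Gaussian, and $Y$ is generated from $U=Xw$ as in (2). Let $\mathbb E_0$ denote expectation when $X$ and $Y$ are independent with these marginals. Relative to this law, the block has density $L(Xw,Y)$, where
$$L(U,Y)=p(Y\mid U)/p(Y).$$

> **Lemma 2: Shape of $\Psi_n$.** The function $\Psi_n$ is nondecreasing, convex and continuous on $[0,1]$, and $\Psi_n(0)=0$.

*Proof.* It is finite because $Y$ has finite variance and contains independent Gaussian noise. Monotonicity is data processing.

Write $U=U_1+\dots+U_k$ with i.i.d. Gaussian summands. Then $\Psi_n(j/k)=I(U_1,\dots,U_j;Y)$. By independence and exchangeability, its increment from $j$ to $j+1$ equals $I(U_k;Y,U_1,\dots,U_j)$, which is nondecreasing in $j$. Thus $\Psi_n$ is convex on the rationals. With monotonicity, this gives convexity and continuity on $[0,1)$. Continuity at $1$ follows from lower semicontinuity of mutual information. ∎

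The pair $(\xi,Y)$ in (2) is distributed as the rotation of $n$ i.i.d. scalar pairs. Let $\Lambda_n$ be its log-likelihood ratio against the Gaussian law with the same mean and covariance. Define $\Lambda_n^Y$ likewise for $Y$ alone.

> **Lemma 3: A local limit bound.** For each $q\in[0,1]$, we have $\sup_n\mathbb E\Lambda_n^2<\infty$.

*Proof.* Whiten the scalar pairs to obtain $\zeta_i\in\mathbb R^2$. Their density is bounded above, is bounded below on compact sets, and has all moments. By invariance, $\Lambda_n=\log(\pi_n/\gamma_n)(S)$, where
$$S=n^{-1/2}\sum_i(\zeta_i,\ \zeta_i\zeta_i^\top-I)\in\mathbb R^5,$$
and $\pi_n,\gamma_n$ are the laws of $S$ for the actual and Gaussian samples. For $n\ge3$ we identify these laws with their densities.

Any log-likelihood ratio satisfies $\mathbb P(\Lambda_n<-t)\le e^{-t}$. Boundedness of the density of $\zeta_i$ gives
$$\Lambda_n\le Cn+\tfrac12\sum_i\|\zeta_i\|^2. \tag{9}$$
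It remains to bound the positive part for large $n$.

*Upper bound on $\pi_n$.* The five summed features, together with $1$, are linearly independent. Their sum over five samples is therefore a submersion at some point, and its law dominates a positive multiple of the uniform law on a cube. Split the samples into groups of five and use this mixture decomposition in each group. Except with probability $e^{-\delta n}$, at least $\delta n$ groups come from the uniform component, for some $\delta>0$. On that event $S$ has conditional density at most $C$. Hence $\mathbb P(\pi_n(S)>2C)\le2e^{-\delta n}$.

*Lower bound on $\gamma_n$.* For Gaussian samples, $\bar\zeta=n^{-1/2}\sum_i\zeta_i$ is standard normal. It is independent of $W=\sum_i\zeta_i\zeta_i^\top-\bar\zeta\bar\zeta^\top$, whose density is proportional to $(\det W)^{(n-4)/2}e^{-\operatorname{tr}W/2}$. Write $W=nI+\sqrt nH$. The density of $H$ at zero is comparable to its maximum, which is bounded below by tightness. The map $S\mapsto(\bar\zeta,H)$ has Jacobian one. Expanding $\log\det$ gives, for small $\delta>0$,
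$$\gamma_n(S)\ge e^{-C(1+\|S\|^2)}\qquad\text{when }\|S\|\le\delta\sqrt n .$$

Thus $\Lambda_n\le C(1+\|S\|^2)$ outside an event of probability $O(n^{-4})$. On that event, (9) and Cauchy–Schwarz bound the contribution by a constant. ∎

Let $\Psi_{\rm lin}(q)=-\frac12\log(1-qa_1^2/\rho_f)$. The information density of $(\xi,Y)$ equals $\Lambda_n-\Lambda_n^Y$ plus the information density of the matching Gaussian pair. The latter is quadratic, has mean $n\Psi_{\rm lin}(q)$, and vanishes if $a_1=0$. Since $\mathbb P(\Lambda_n^Y<-t)\le e^{-t}$, in both regimes of Result 1 there is a constant $K$ with
$$\mathbb E_0\big[L(\log_+L)^2\big]\le K. \tag{10}$$

> **Lemma 4: Long blocks.** If $a_1=0$, then $\Psi_n\to\Psi_\infty$ uniformly on $[0,1]$.

*Proof.* Let $u_t=tu+\sqrt{1-t^2}\,u'$, with $u'$ an independent standard normal and $|t|\le1$. For polynomials $g$,
$$\mathbb E[h_k(u_t)g(y)]=t^k\,\mathbb E[h_k(u)g(y)].$$
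Using this and $a_1=0$ entry by entry, $\phi(u_t,y)$ is centred with covariance $\Sigma(t)$. This matrix is positive definite because $(u_t,y)$ has a positive density.

By invariance, $\Psi_n(q)$ is the relative entropy between the laws of the normalised sum of $n$ copies of $\phi(u_t,y)$ at $t=\sqrt q$ and at $t=0$. Prokhorov's theorem states that the central limit theorem holds in total variation when the covariance is finite and nonsingular and some partial sum has an absolutely continuous component (see Bally and Caramellino, 2016). The two laws therefore converge in total variation to $\mathcal N(0,\Sigma(\sqrt q))$ and $\mathcal N(0,I)$.

Their log-likelihood ratio consequently converges in distribution. It is bounded in $L^2$ by Lemma 3 and the exponential lower tails noted above, so its mean converges to (3). Monotone functions converging pointwise to a continuous limit on $[0,1]$ converge uniformly. ∎

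> **Lemma 5: A test function.** In either regime of Result 1, suppose $\Psi\not\equiv0$. There are functions $\tau$ and constants $k\ge1$, $c_0$, $c_1\ne0$, $C$, with the constants independent of $d$, such that for all unit vectors $v$,
> $$\mathbb E[\tau(Xv,Y)\mid w]=c_0+c_1(v\cdot w)^k,\qquad \mathbb E[\tau(Xv,Y)^2\mid w]\le C.$$
> If $f$ is not even, $k$ can be taken odd.

*Proof.* For fixed $n$, expand the bounded function $U\mapsto p(Y\mid U)$ in Hermite polynomials. Some polynomial of degree $k\ge1$ has a coefficient that is not almost surely zero. Let $\tau$ be that polynomial times the sign of its coefficient.

If all odd coefficients vanish, then $(U,Y)$ and $(-U,Y)$ have the same law. Cumulants of a block Gram matrix are $n$ times those of one sample. Thus $(u,y)$ and $(-u,y)$ have the same moments, and $f$ is even.

For long blocks, let $\tau$ be the product of coordinates $j$ and $l$ of $n^{-1/2}\sum_i\phi(v\cdot x_i,y_i)$, where $(\Sigma-I)_{jl}\neq0$. This is a function of the Gram matrix and $v$. It has bounded second moment and mean $\Sigma(v\cdot w)_{jl}$. The entries of odd degree all vanish precisely when $a_3=\mathbb E[uy^2]=\mathbb E[uy^3]=0$. ∎

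## Appendix C. Posterior averages

We add a Gaussian side observation
$$\eta_r=rd\,w+\sqrt d\,W_r,\qquad r\ge0,$$
where $W$ is a Brownian motion in $\mathbb R^d$. This is the localisation device described by El Alaoui and Montanari (2022). With $dv$ the uniform probability measure on the sphere, put
$$Z_{B,r}=\int e^{v\cdot\eta_r-rd/2}\prod_{b\le B}L(X_bv,Y_b)\,dv,\qquad F_B(r)=\frac1d\,\mathbb E\log Z_{B,r}.$$
Let $\nu_r$ be the posterior given $B$ blocks and $\eta_r$. Write $\mu_r$ for its mean, $\Gamma_r$ for its covariance, and $Q_r=\|\mu_r\|^2$.

For the innovation Brownian motion $\widetilde W$, Itô's formula gives
$$\mathrm d\log Z_{B,r}=\tfrac d2Q_r\,\mathrm dr+\sqrt d\,\mu_r\cdot\mathrm d\widetilde W_r,\qquad \mathrm d\mu_r=\sqrt d\,\Gamma_r\,\mathrm d\widetilde W_r. \tag{11}$$
Hence $F_B'=\frac12\mathbb EQ_r$, and $F_B$ is convex. For independent draws $v,v'$ from a law on the sphere with mean $\mu$ and covariance $\Gamma$,
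$$\operatorname{Var}(v\cdot v')\le3\|\Gamma\|_F,\qquad \operatorname{Var}(v\cdot\mu)\le\|\Gamma\|_F. \tag{12}$$

> **Lemma 6: Concentration.** For fixed $R$ and $\beta_0$, uniformly in $B\le\beta_0d$,
> $$\int_0^R\mathbb E\big(|Q_r-\mathbb EQ_r|+\|\Gamma_r\|_F\big)\,\mathrm dr\le Cd^{-1/6}.$$

*Proof.* By (11), $d\int_0^R\mathbb E\|\Gamma_r\|_F^2\,\mathrm dr\le1$. This handles the second term.

The law of $\log Z_{B,r}$ given $w$ does not depend on $w$, so we may bound its variance by the Efron–Stein inequality conditionally on $w$. The function is $1$-Lipschitz in $\eta_r$, which contributes at most $rd$. Removing one block changes it by the logarithm of that block's predictive density. This density is a mixture of the $L(Xv,Y)$. By (10) and convexity of $x(\log_+x)^2$, the change has second moment at most $K+1$. Thus $\operatorname{Var}\log Z_{B,r}\le Cd$.

By (11), for $h\le1$ the average $h^{-1}\int_r^{r+h}Q_s\,\mathrm ds$ has standard deviation at most $C/(h\sqrt d)$. Since $\mu$ is a martingale bounded by one,
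$$\mathbb E|Q_s-Q_r|\le2(\mathbb EQ_{r+h}-\mathbb EQ_r)^{1/2}\qquad(r\le s\le r+h).$$
Also $\int_0^R(\mathbb EQ_{r+h}-\mathbb EQ_r)\,\mathrm dr\le h$. The first term therefore integrates to at most $C(\sqrt h+1/(h\sqrt d))$. Take $h=d^{-1/3}$. ∎

For a law $\nu$ on the sphere, define
$$L_\nu=\int L(Xv,Y)\,\nu(dv),\qquad \mathcal H(\nu)=\mathbb E_0[L_\nu\log L_\nu].$$

> **Lemma 7: Adding one block.** Suppose $\nu$ has mean $\mu$ and covariance $\Gamma$, with $q=\|\mu\|^2\le1-\delta$. Then $\mathcal H(\nu)-\Psi_n(q)\to0$ as $\|\Gamma\|_F\to0$, at a rate depending only on $K$ and $\delta$.

*Proof.* Set $L^\mu=\mathbb E_{\xi'}L(X\mu+\sqrt{1-q}\,\xi',Y)$, so that $\mathbb E_0[L^\mu\log L^\mu]=\Psi_n(q)$.

Replace $L$ by $\min(L,T)$. By (10), this changes each of $L_\nu$ and $L^\mu$ by at most $K/\log^2T$ in $L^1$. Hermite expansion shows that the inner product of two copies of the truncated function, at Gaussian arguments with correlation $t$, is
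$$\kappa(t)=\sum_j\kappa_jt^j,\qquad \kappa_j\ge0,\qquad\sum_j\kappa_j\le T.$$
The squared $L^2$ distance between the two truncated mixtures is therefore
$$\mathbb E\kappa(v\cdot v')-2\,\mathbb E\kappa(v\cdot\mu)+\kappa(q).$$
For $|t|\le1$ we have $|t^j-q^j|\le|t-q|/\delta$. With (12), this gives
$$\|L_\nu-L^\mu\|_1\le\frac{2K}{\log^2T}+\Big(\frac{4T}{\delta}\|\Gamma\|_F^{1/2}\Big)^{1/2}.$$
Choosing $T$ large and then $\|\Gamma\|_F$ small makes this arbitrarily small.

Both densities satisfy (10) by convexity. Replace $x\log x$ outside $[1/T',T']$ by its tangent lines. This changes either entropy by at most $1/T'+K/\log T'$, and makes the integrand $(1+\log T')$-Lipschitz. Closeness in $L^1$ thus implies closeness of the entropies. ∎

The free-energy increment is
$$J_B(r):=d\,(F_{B+1}(r)-F_B(r))=\mathbb E\mathcal H(\nu_r).$$
The functional $\mathcal H$ is convex and posteriors form a martingale. So $J_B(r)$ is nondecreasing in $B$, and $0\le J_B(r)\le\Psi_n(1)$.

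With no blocks, $\|\eta_r\|/d\to\sqrt{r^2+r}$, and Laplace's method gives
$$F_0(r)\to\max_{|t|<1}\Big[t\sqrt{r^2+r}+\tfrac12\log(1-t^2)\Big]-\frac r2=\tfrac12\big(r-\log(1+r)\big). \tag{13}$$
For $B\le\beta_0d$ we have $F_0\le F_B\le F_0+C$. For $r\le R$, bound $F_B'(r)$ by the slope of $F_B$ between $R$ and a sufficiently large fixed $R'$. By (13), this yields $\mathbb EQ_r\le1-2\delta$ for some $\delta>0$ and all large $d$. Lemmas 2, 4, 6 and 7 now give
$$\sup_{B\le\beta_0d}\ \int_0^R\big|J_B(r)-\Psi(2F_B'(r))\big|\,\mathrm dr\longrightarrow0. \tag{14}$$

## Appendix D. Derivation of the ICL formula

**The free energy.** We show that $F_{\lfloor\beta d\rfloor}(r)$ converges locally uniformly to
$$\mathcal G(\beta,r)=\max_{0\le q<1}\Big[\beta\Psi(q)+\frac{rq}2+\tfrac12\big(q+\log(1-q)\big)\Big].$$
After linear interpolation in $\beta$, the functions are uniformly Lipschitz. Let $\mathcal F$ be any subsequential limit. It is convex in each variable separately, so the partial derivatives converge almost everywhere. By (13) and (14),
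$$\mathcal F(0,r)=\mathcal G(0,r),\qquad \partial_\beta\mathcal F=\Psi(2\partial_r\mathcal F)\quad\text{a.e.} \tag{15}$$

For the lower bound, fix $q<1$ and let $s\ge0$ be the right derivative of $\Psi$ at $q$. Convexity of $\Psi$ gives $\partial_\beta\mathcal F-2s\,\partial_r\mathcal F\ge\Psi(q)-sq$ almost everywhere. Integrating along almost every line in this direction, and then using continuity,
$$\mathcal F(\beta,r)\ge\mathcal G(0,r+2s\beta)+\beta\big(\Psi(q)-sq\big).$$
Use the same $q$ in the maximum defining $\mathcal G(0,\cdot)$, and then optimise over $q$. This gives $\mathcal F\ge\mathcal G$.

For the upper bound, approach any point with $\beta>0$ and $r\ge0$ through points where (15) holds. Separate convexity and monotonicity of $\Psi$ give the one-sided inequality
$$\partial_\beta^-\mathcal F\le\Psi(2\partial_r^+\mathcal F). \tag{16}$$
Let $\mathcal G_h(\beta,r)=h^{-1}\int_r^{r+h}\mathcal G(\beta,r')\,\mathrm dr'$. For each $\beta$, the maximiser $q(\beta,r')$ is unique for almost every $r'$. The derivatives $2\partial_r\mathcal G_h$ and $\partial_\beta\mathcal G_h$ are the averages of $q(\beta,r')$ and $\Psi(q(\beta,r'))$ respectively. Jensen's inequality gives
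$$\partial_\beta\mathcal G_h\ge\Psi(2\partial_r\mathcal G_h).$$

Extend $\Psi$ by a constant beyond $1$. Given $\epsilon>0$, take $\epsilon'>0$ so small that $\Psi(p+2\epsilon')<\Psi(p)+\epsilon$ for all $p\ge0$. The difference $\mathcal F-\mathcal G_h$ is bounded on $[0,\beta_0]\times[0,\infty)$, so
$$\mathcal F-\mathcal G_h-\epsilon\beta-\epsilon'r$$
attains its maximum there. At a maximum with $\beta>0$, (16) would imply
$$\Psi(2\partial_r\mathcal G_h)+\epsilon\le\partial_\beta^-\mathcal F\le\Psi(2\partial_r\mathcal G_h+2\epsilon'),$$
a contradiction. The maximum is therefore at $\beta=0$, where it is nonpositive. Letting $h,\epsilon',\epsilon\to0$ proves $\mathcal F=\mathcal G$.

Distinct maximisers of $\Phi$ have distinct values of $\Psi$, and these values are subgradients of the convex function $\mathcal G(\cdot,0)$. Non-uniqueness can thus occur for only countably many $\beta$.

**The overlap.** Now let $B/d\to\beta$, with unique maximiser $q_*$. The right derivative of $\mathcal G(\beta,\cdot)$ at zero is $q_*/2$. Convexity and Lemma 6 let us choose $r=r_d\to0$, slowly enough, so that
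$$Q_r\to q_*,\qquad\|\Gamma_r\|_F\to0\qquad\text{in probability}. \tag{17}$$
By (12), the overlap $\omega_r$ of two draws from $\nu_r$ tends to $q_*$. Since $\mathbb E\omega^k=\mathbb E\|\int v^{\otimes k}\nu_0(dv)\|^2$, Jensen's inequality gives
$$\mathbb E\omega^k\le\mathbb E\omega_r^k\to q_*^k .$$
Taking large even $k$ shows that
$$(|\omega|-q_*)_+\to0\quad\text{in probability}. \tag{18}$$
If $q_*=0$, then (4) follows from (8).

Suppose $q_*>0$, so that $\beta>0$ and $\Psi\not\equiv0$. The function $\mathcal G(\cdot,0)$ has derivative $\Psi(q_*)$ at $\beta$. Monotonicity in $B$ then gives $J_B(0)\to\Psi(q_*)$. Lemma 7 and (17) give the same limit for $J_B(r)$. Their difference is the expected relative entropy of $L_{\nu_r}$ with respect to $L_{\nu_0}$. By Pinsker's inequality,
$$\mathbb E\|L_{\nu_r}-L_{\nu_0}\|_1\to0 .$$
Draw $v$ from $\nu_r$ and integrate the function $\tau(Xv,Y)$ of Lemma 5 against this difference. Given the blocks alone, $v$ has law $\nu_0$. Cauchy–Schwarz therefore yields
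$$|c_1|\,\big|\mathbb E\omega_r^k-\mathbb E\omega^k\big|\le\big(2C\,\mathbb E\|L_{\nu_r}-L_{\nu_0}\|_1\big)^{1/2}\to0 .$$
With (18), this gives $|\omega|\to q_*$ in probability. If $f$ is not even, then $k$ is odd and $\omega\to q_*$. In either case, dominated convergence in (8) proves (4).

**Scalar readouts.** If $q_*=0$, predict zero. Otherwise, the martingale property gives
$$\mathbb E\Big\|\int vv^\top\nu_0(dv)-\mu_r\mu_r^\top-\Gamma_r\Big\|_F^2=\mathbb E\omega_r^2-\mathbb E\omega^2\to0 .$$
For even $f$, let $\hat w$ be a top unit eigenvector of $\int vv^\top\nu_0(dv)$. By (12) and (17), $|\hat w\cdot w|\to\sqrt{q_*}$. For other links, $\mathbb E\|\mu_r-\mu_0\|^2=\mathbb E\omega_r-\mathbb E\omega\to0$, and $\hat w=\mu_0/\|\mu_0\|$ satisfies $\hat w\cdot w\to\sqrt{q_*}$.

In both cases the predictor
$$\sum_ma_mq_*^{m/2}\,h_m(\hat w\cdot x_{\rm test})$$
has limiting error $e(q_*)$. Approximate this scalar function in Gaussian $L^2$ by a bounded continuous one. The vector $\hat w$ is a measurable function of the multiset $\{G_b\}$, and power sums separate multisets. By Lusin's theorem and Stone–Weierstrass, for each $d$ it is a limit in probability of polynomials in the power sums. Part 3 of Lemma 1 and dominated convergence complete the proof of Result 1. ∎

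**Proof of Result 2.** When $n=1$, the matrix $G_i=z_iz_i^\top$ determines $(x_i,y_i)$. Part 1 follows from Lemma 1.

Let $\lambda=a_1^2/\rho_f$. Then $\Psi_n=n\Psi_{\rm lin}+\Delta_n$, where
$$\Delta_n(q)=\mathbb E\,\mathrm{KL}\Big(\operatorname{Law}(\xi\mid Y)\,\Big\|\,\mathcal N\big(\sqrt q\,a_1Y/\rho_f,\ (1-q\lambda)I\big)\Big).$$
After standardising the reference Gaussian, passing from $q$ to $q'<q$ is an Ornstein–Uhlenbeck step with squared correlation
$$\frac{q'(1-q\lambda)}{q(1-q'\lambda)}\le\frac{q'}q .$$
By the Gaussian logarithmic Sobolev inequality (Gross, 1975), such a step multiplies relative entropy by at most its squared correlation. Hence $\Delta_n(q)/q$ is nondecreasing. Lemma 3 gives $0\le\Delta_n(q)\le\Delta_n(1)\le C$, uniformly in $n$.

Write $\Phi=\Phi_{\rm lin}+\alpha\Delta_n/n$. The function $(1-q)\Phi_{\rm lin}'(q)$ is strictly decreasing and vanishes at the solution of (5). So $q_{\rm lin}$ is the unique maximiser of $\Phi_{\rm lin}$, and part 3 follows.

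For part 2, note that $q_{\rm lin}>0$. Suppose $\Delta_n(q_{\rm lin})=0$. Then the Gaussian vector $\xi$ is a nonzero multiple of $Y$ plus independent Gaussian noise. Dividing characteristic functions shows that $(\xi,Y)$ is Gaussian. Comparing cumulants of the Gram matrices, each scalar pair has Gaussian moments. This forces $a_m=0$ for $m\ge2$, contrary to assumption.

Thus $\Delta_n(q_{\rm lin})>0$, and $\Phi$ has a strictly positive right derivative at $q_{\rm lin}$. Also $\Phi(q)<\Phi(q_{\rm lin})$ for $q<q_{\rm lin}$. Every maximiser therefore exceeds $q_{\rm lin}$. ∎

**Proof of Result 3.** For even $f$, the matrix $\Sigma$ splits into blocks indexed by $(p_1,p_2,h_2)$ and $(u,up_1)$. Positive definiteness gives $c^2<1$ and $\theta_j>-1$. Formula (3) becomes
$$\Psi_\infty(q)=-\tfrac12\log(1-c^2q^2)+\tfrac12\sum_{j=1}^2\big[\theta_jq-\log(1+\theta_jq)\big].$$
Let $g(q)$ be the left-hand side of (6). Then
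$$\Phi'(q)=\frac{q\,(g(q)-1)}{2(1-q)} .$$
The functions $(1-q)/(1-c^2q^2)$ and $(1-q)/(1+\theta_jq)$ are strictly decreasing on $[0,1]$. So $g$ either vanishes identically or decreases strictly from $\beta/\beta_c$ to zero. The maximiser is therefore unique: it is zero when $\beta\le\beta_c$, and the root of (6) otherwise. Result 1 gives the stated errors. ∎
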